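\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\R}{\mathbf{R}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}\newcommand{\W}{\mathbf{W}}
\newcommand{\bu}{\bm{u}}\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

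\title{A Cauchy law for the eigenvalues of\\ sparse stochastic blockmodel graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine what becomes of the outlying eigenvalues of a stochastic blockmodel
graph that is too sparse for the theorem of F\"uredi and Koml\'os. Let $\bu$ be an
eigenvector of the edge probability matrix with eigenvalue about $\theta d$, where $d$
is the scale of the expected degrees. Let $d\to\infty$, however slowly, while staying
below $d_*=|\theta|^{-1}\sqrt{\log n/\log\log n}$ by a constant factor. We show that the
squared overlaps of $\bu$ with the eigenvectors of the adjacency matrix follow a Cauchy
law, with a deterministic centre and a deterministic width
$\exp(-(1+o(1))\theta^2d^2\log d)$. Although every overlap vanishes, for $d$ above
$d_*/\sqrt2$ a single eigenvector still recovers almost all entries of $\bu$.
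\end{abstract}

\section{Introduction}
A random symmetric matrix whose entries have non-zero means typically has a few
eigenvalues far away from all the others. These eigenvalues and their eigenvectors
estimate those of the mean matrix, and most spectral methods for random graphs rest on
this fact. The first limit theorem for them is the following, which we state for graphs.

\begin{theorem}[\citealp{FK}]\label{thm:FK}
Let $\A$ be the adjacency matrix of an Erd\H{o}s--R\'enyi graph on $n$ vertices, with
loops allowed and a fixed edge probability $p\in(0,1)$. Its largest eigenvalue satisfies
\[\lambda_1(\A)-np\overset{\mathrm d}{\longrightarrow}\mathcal N\bigl(1-p,\,2p(1-p)\bigr),\]
and with probability tending to one all other eigenvalues are $O(\sqrt n)$.
\end{theorem}

Communities are introduced through the stochastic blockmodel of \citet{HLL}. We use a
version with a sparsity parameter.

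\begin{definition}\label{def:sbm}
Fix $K\ge1$, a probability vector $\bm\pi$ with $K$ positive entries, and a symmetric
$\B\in(0,1]^{K\times K}$. Let $\tau_1,\dots,\tau_n\in\{1,\dots,K\}$ be deterministic
labels whose block sizes satisfy $n_a/n\to\pi_a$. Given $d=d_n$, let $\bP=(p_{xy})$ with
$p_{xy}=d\,\B_{\tau_x\tau_y}/n$. We write $\A\sim\mathrm{SBM}(\bm\pi,\B,d)$ if $\A=(a_{xy})$
is symmetric with zero diagonal and the $a_{xy}$, $x<y$, are independent
$\mathrm{Bernoulli}(p_{xy})$ variables.
\end{definition}

Random labels are covered by conditioning on them. For $d$ of order $n$, \citet{Tang}
proved that the differences between the outlying eigenvalues of $\A$ and those of $\bP$
are jointly normal in the limit; see also \citet{ACT}. Gaussian fluctuations persist
when $d$ is a large power of $\log n$ \citep{EKYY,CCH}. These results expand the
eigenvalue in powers of $\A-\bP$, which requires $\|\A-\bP\|$ to be smaller than the
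eigenvalue.

For sparser graphs this fails. A vertex of degree $k\gg d$ creates eigenvalues near
$\pm\sqrt k$, and these overtake the eigenvalues of $\bP$ when $d$ is of order
$\sqrt{\log n/\log\log n}$ \citep{KS,BBK}. The eigenvectors created in this way are known
to be localized near the edge of the spectrum \citep{ADK,HM}. The usual response is to
change the matrix, by trimming it \citep{LLV} or by passing to the non-backtracking
matrix or the Bethe Hessian \citep{BLM,DM}. This leaves open what happens inside the
spectrum of $\A$ itself, at the places where the outliers used to be.

Physics suggests an answer. A level coupled to a continuum turns into a resonance with a
Cauchy profile, whose width is given by Fermi's golden rule \citep{WW,BW}. Cauchy
profiles have been proved for eigenvectors of deformed Wigner matrices \citep{Benigni},
and \citet{ASW} studied resonances between the constant vector and localized states on
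the complete graph with an i.i.d.\ potential. In those models the unperturbed levels are
supplied from outside. In a sparse graph they come from rare configurations of the same
Bernoulli variables that carry the signal, and they need not form a continuum: for
bounded degrees the limiting spectral distribution has a dense set of atoms.

In this paper we prove that the eigenvalues of $\bP$ do turn into resonances of $\A$.
We obtain a local Cauchy law, which takes the place of Theorem~\ref{thm:FK} in the
sparse regime, and we identify its width on the exponential scale. We also show that,
in part of this regime, the eigenvectors forming the resonance individually retain the
community structure.

\section{Main results}
Let $\theta\neq0$ be a simple eigenvalue of $\B\operatorname{diag}(\bm\pi)$. Then $\bP$ has
a simple eigenvalue $\lambda=(\theta+o(1))d$, with a unit eigenvector $\bu$ that is
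constant on blocks. We set
\[d_*=\frac1{|\theta|}\sqrt{\frac{\log n}{\log\log n}},\qquad \rho=\exp(-\theta^2d^2\log d).\]
On the exponential scale, $\rho$ is the probability that a vertex has degree $\lambda^2$.
No eigenvalue of $\A$ is singled out by its rank, so we consider all of them at once.

\begin{definition}[Spectral measure]
Let $\hat{\bu}_1,\dots,\hat{\bu}_n$ be orthonormal eigenvectors of $\A$ with eigenvalues
$\hat\lambda_1,\dots,\hat\lambda_n$, and let $\alpha_j=\bu^\top\hat{\bu}_j$. The spectral
measure of $\bu$ is the probability measure $\nu=\sum_j\alpha_j^2\delta_{\hat\lambda_j}$.
\end{definition}

\begin{remark}
In the dense case $\nu$ has one atom of mass $1-o_{\Pr}(1)$, and the results of
\citet{FK} and \citet{Tang} describe the position of that atom.
\end{remark}

\begin{theorem}\label{thm:main}
Let $\A\sim\mathrm{SBM}(\bm\pi,\B,d)$ with $d\to\infty$ and $\limsup d/d_*<1$. There are a
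constant $\kappa>0$ and deterministic sequences
\[\lambda_*=\lambda+O(1),\qquad \Gamma=\rho^{1+o(1)}\]
such that
\begin{equation}\label{eq:cauchy}
\nu(\lambda_*+\Gamma I)=(1+o_{\Pr}(1))\int_I\frac{\mathrm dt}{\pi(1+t^2)}
\end{equation}
uniformly over all intervals $I\subset[-\rho^{-\kappa},\rho^{-\kappa}]$ of length at least
$\rho^{\kappa}$.
\end{theorem}

By Eq.~\eqref{eq:cauchy}, the largest admissible interval has mass $1-o_{\Pr}(1)$ and
every atom in it has mass at most $\rho^\kappa$. This gives the following consequence.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, the measure $\nu(\lambda_*+\Gamma\,\cdot\,)$
converges weakly, in probability, to the standard Cauchy distribution. Thus
$|\bu^\top e^{it\A/\Gamma}\bu|\to e^{-|t|}$ in probability for each real $t$. Moreover, the
largest projection of $\bu$ onto a sum of at most $\rho^{-\kappa/2}$ eigenspaces of $\A$ has
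norm $o_{\Pr}(1)$.
\end{corollary}

As an example, take the Erd\H{o}s--R\'enyi graph with edge probability $d/n$, so that
$\theta=1$ and $\bu$ is constant. If $d\sim sd_*$ with $0<s<1$, the F\"uredi--Koml\'os
eigenvalue is spread over a width $n^{-s^2/2+o(1)}$. This exceeds the Gaussian scale
$\sqrt{2d/n}$ by a power of $n$.

Corollary~\ref{cor} might suggest that single eigenvectors are useless for clustering.
Our second result shows that they are not.

\begin{theorem}\label{thm:sign}
Suppose that $1/\sqrt2<\liminf d/d_*\le\limsup d/d_*<1$. There is a constant $c>0$ such
that, with probability tending to one, some set $\mathcal J$ of indices satisfies
\[\sum_{j\in\mathcal J}\alpha_j^2=1-o(1),\qquad\max_{j\in\mathcal J}\alpha_j^2\le n^{-c},\qquad
\max_{j\in\mathcal J}\frac{\|\alpha_j^{-1}\hat{\bu}_j-\bu\|_1}{\|\bu\|_1}=o(1).\]
\end{theorem}

Theorem~\ref{thm:main} concerns the $\ell^2$ geometry of the eigenvectors, and
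Theorem~\ref{thm:sign} concerns their typical entries. In the symmetric two-block model,
let $\bu$ be the vector with entries $\pm n^{-1/2}$ that encodes the blocks. Then there
are polynomially many eigenvectors, each asymptotically orthogonal to $\bu$, whose signs
misclassify only $o(n)$ vertices.

\begin{remark}
The scale $d_*$ is where the width $\rho$ meets the mean spacing $1/(n\rho)$ of the nearby
eigenvalues, so we expect no continuous profile above it. We do not claim that the
constant $1/\sqrt2$ is sharp. Bounded degrees are covered only in the iterated limit
$n\to\infty$, then $d\to\infty$, and repeated eigenvalues $\theta$ are not treated.
\end{remark}

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:sign}}
By assumption there is a constant $\beta\in(0,1/100]$ with $n\ge\rho^{-2-\beta}$ for large
$n$. Put $\eps=\beta/1000$, fix $0<\delta\le\eps/100$, and let
\[D=\theta^2d^2,\quad\rho_1=\rho^{1-\delta},\quad\eta=\rho^{1+\eps},\quad
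\eta_1=\rho^{\beta/10},\quad\Lambda=\exp(d^2\sqrt{\log d}).\]
Constants $c,C$ may depend on the model, $\beta$ and $\delta$. We write $X\lesssim Y$ for
$X\le\Lambda^CY$. As $\Lambda=\rho^{-o(1)}$, this hides powers of $d$ and factors
$(\log d)^{Cd^2}$, but no fixed power of $\rho$. ``With high probability'' (w.h.p.) means
with probability tending to one. We choose the sign of $\bu$ so that
$u_y\ge cn^{-1/2}$ on some block.

Let $G$ be the graph of $\A$. A \emph{hub} is a vertex of degree at least $(1-\delta)D$.
Delete all edges at hubs to get a graph $G_1$, with degrees $\deg_1$. A vertex is
\emph{large} if $\deg_1\ge d^{7/4}$. A vertex $x$ is \emph{irregular} if, in $G_1$, either
\begin{itemize}
\item[(i)] $\sum_{y\sim x}\deg_1y>d(d+\deg_1x)\log^2d$, or
\item[(ii)] more than $\sqrt d$ neighbours of $x$ are large or are adjacent to a large
vertex other than $x$.
\end{itemize}
Let $\V$ be the set of hubs and irregular vertices. Delete all edges at $\V$ to get a
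graph $G_0$ with $n\times n$ adjacency matrix $\A_0$. A set $Z$ of one or two hubs is
\emph{clean} if its members have degree at most $10D$ and no neighbour in
$\V\setminus Z$. Let $\cC$ be the set of $x$ for which $\{x\}$ is clean.

The plan is as follows. The matrix $\A_0$ has an isolated eigenvalue $\lambda_0$ near
$\lambda$, with a unit eigenvector $\phi$ near $\bu$. Let $\bar\phi$ be $\phi$ with its
entries of modulus above $\Lambda^2n^{-1/2}$ set to zero, and put
\[\R(z)=(\A_0-z)^{-1}-\frac{\phi\phi^\top}{\lambda_0-z},\qquad m(z)=\phi^\top(\A-z)^{-1}\phi.\]
For $x\in\V$ define
\[b_x=\sum_{y\sim x,\ y\notin\V}\bar\phi_y,\qquad
\Delta_x(z)=z+\sum_{y\sim x,\ y\notin\V}R_{yy}(z),\qquad\text{and let}\quad
\sigma(z)=\sum_{x\in\cC}\frac{b_x^2}{\Delta_x(z)}.\]
Here $b_x$ is the coupling between $x$ and $\phi$, and $\Delta_x$ measures how far $x$ is
from resonance. Let $z=\lambda_0+t+i\eta$ for a deterministic $|t|\le2\rho^{1-\eps}$, and let
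$z_1=\lambda_0+i\eta_1$. The expectations below are restricted to an event $\cG$ that holds
w.h.p. We first show that interactions between hubs are negligible:
\begin{equation}\label{eq:one}
\E\bigl|(\lambda_0+\sigma(z)-z)\,m(z)-1\bigr|\le\rho^{\beta/10}.
\end{equation}
Next, the hubs act as a continuum, in the sense that $\sigma$ is almost constant:
\begin{equation}\label{eq:two}
\E|\sigma(z)-\sigma(z_1)|\le\rho^{1+\beta/11}.
\end{equation}
Finally, there are deterministic $\lambda_*$ and $\Gamma$ such that w.h.p.
\begin{equation}\label{eq:three}
|\lambda_0+\sigma(z_1)-(\lambda_*-i\Gamma)|\le\rho^{1+\beta/5},\qquad
\rho\lesssim\Gamma\le\rho^{1-2\delta},\qquad|\lambda_*-\lambda_0|\le\rho^{1-2\delta}.
\end{equation}
The relation $\Gamma\approx-\im\sigma(z_1)$ is the golden rule. Together these give
$m(z)\approx(\lambda_*-i\Gamma-z)^{-1}$, the Stieltjes transform of a Cauchy law. We begin
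with two lemmas on $G_0$ and some moment bounds.

\head{The pruned graph.}
For fixed $s>0$ we have
\begin{equation}\label{eq:tails}
\sum_{k\ge sD-3}k^C\frac{d^k}{k!}\lesssim\rho^{s},\qquad\Pr[x\text{ is irregular}]\le\rho^{50}.
\end{equation}
The first bound follows from $k!\ge(k/e)^k$. For the second, recall that a sum $Y$ of
independent Bernoulli variables has $\Pr[Y\ge t]\le e^{-t}$ for $t\ge e^2\E Y$. Under (i),
some $k$ neighbours of $x$ meet at least $\frac13d(d+k)\log^2d$ further edges. This has
probability at most $\sum_k(d^k/k!)\exp(-\frac13d^2\log^2d)$. As for (ii), the probability
that $x$ has $100$ common neighbours with another vertex is at most $n(d^2/n)^{100}$.
Otherwise (ii) yields $k=\lceil d^{1/3}\rceil$ large vertices in a tree through $x$ with at
most $2k$ edges. The expected number of such trees with $k$ marked vertices is at most
$(Cd)^{2k}$. The marked vertices meet $kd^{7/4}/3$ further edges with probability at most
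$\exp(-d^{25/12}/3)$. This proves Eq.~\eqref{eq:tails}.

We use the following result, together with a decomposition into stars as in \citet{BBK}.

\begin{theorem}[{\citealp[Theorem~2.1]{LLV}}]\label{thm:LLV}
Consider a graph with independent edges and $\max np_{xy}\le d$, and let $r\ge1$. With
probability at least $1-n^{-r}$ the following holds. Take any set of at most $10n/d$
vertices and reduce the weights of the edges at these vertices in any way. If the
resulting matrix $\A'$ has maximal degree $d'$, then
$\|\A'-\E\A\|\le Cr^{3/2}(\sqrt d+\sqrt{d'})$.
\end{theorem}

Call a matrix \emph{tame} if it is within $\rho^{20}$, in spectral norm, of a symmetric
matrix whose absolute row sums are at most $\Lambda$.

\begin{lemma}\label{lem:pruned}
There is a constant $c_0>0$ such that the following hold w.h.p.
\begin{itemize}
\item[(a)] $\|\A_0\|\le Cd$, and $\A_0$ has exactly one eigenvalue $\lambda_0$ within $2c_0d$
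of $\lambda$. Moreover $|\lambda_0-\lambda|\le Cd^{7/8}$ and $\|\phi-\bu\|\le Cd^{-1/8}$.
\item[(b)] The matrix $(\A_0-z)^{-1}$ is tame for $|z-\lambda|=c_0d$. So are $\phi\phi^\top$,
and $\R(z)$ for $|z-\lambda|\le c_0d/2$.
\item[(c)] At most $nd^{-300}$ vertices have $|\phi_y|>d^{1/8}n^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Markov's inequality, w.h.p.\ at most $ne^{-d}$ vertices are irregular or have degree
above $d\log d$. In $G_0$, let each vertex that is not large but has a large neighbour
select one edge to such a neighbour. The selected edges form disjoint stars, with
adjacency matrix $\F$ and $\|\F\|^2\le(1-\delta)D$. By (ii), the other edges of $G_0$ at
large vertices form a graph of maximal degree at most $\sqrt d$.
Theorem~\ref{thm:LLV} applies to the remaining edges, so
\[\A_0=\F+\bP+\W,\qquad\|\W\|\le Cd^{7/8}.\]
The stars cover at most $d^3ne^{-d}$ vertices. Setting their rows and columns in $\bP$ to
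zero changes $\bP$ by $o(1)$ in norm and makes $\F+\bP$ a direct sum. Part (a) follows from
the inequalities of Weyl and Davis--Kahan.

Let $\omega_x=1+\deg_1(x)/d\le Cd$. Put $\|f\|_{(p)}^p=\sum_x|f_x/\omega_x|^p\omega_x^2$ and
$\|f\|_{(\infty)}=\max_x|f_x|/\omega_x$, so that $\|\cdot\|_{(2)}$ is the Euclidean norm. By (i),
$\A_0\omega\le2d(\log^2d)\,\omega$. Also $\sum_x\omega_x\le Cn\log d$. Hence $\W$, and any matrix
with entries $O(d/n)$, has $(\infty)$-operator norm at most $Cd\log^2d$.

Let $|z-\lambda|=c_0d$. On a star with centre $x$ and $k$ leaves $y$, the solution of
$(z-\F)f=g$ is
\[f_x=\frac{zg_x+\sum_yg_y}{z^2-k},\qquad f_y=\frac{g_y+f_x}z.\]
As $|z^2-k|\ge cd^2$, the matrix $(z-\F)^{-1}$ has $(2)$-norm at most $C/d$ and
$(\infty)$-norm at most $C(\log^2d)/d$. So $\mathbf Q=(z-\F)^{-1}\W$ has norms at most
$Cd^{-1/8}$ and $C\log^4d$, respectively. By the Riesz--Thorin theorem, its $(p)$-norm is
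$o(1)$ for each fixed $p\in[2,\infty)$. Therefore
\[\mathbf H:=(\F+\W-z)^{-1}=\sum_{j\ge0}\mathbf Q^j(\F-z)^{-1}\]
has $(p)$-norm at most $d^{-1+o(1)}$. The terms with $j>200D$ add up to at most $\rho^{24}$
in spectral norm. The others add up to a symmetric matrix with row sums at most
$(\log d)^{CD}$. Now
\[(\A_0-z)^{-1}=\mathbf H-\mathbf H\bigl(\bP-\bP(\A_0-z)^{-1}\bP\bigr)\mathbf H,\]
and the matrix in parentheses has entries $O(d/n)$. Thus $(\A_0-z)^{-1}$ is tame and has
$(p)$-norm at most $d^{-1+o(1)}$. Integrating over the circle,
\begin{equation}\label{eq:contour}
\phi\phi^\top=-\frac1{2\pi i}\oint(\A_0-\xi)^{-1}\mathrm d\xi,\qquad
\R(z)=\frac1{2\pi i}\oint\frac{(\A_0-\xi)^{-1}}{\xi-z}\,\mathrm d\xi,
\end{equation}
which gives (b). Since $\phi=\phi\phi^\top\bu/(\phi^\top\bu)$, we also get
$\sum_y|\phi_y|^p\omega_y^{2-p}\le d^{o(1)}n^{1-p/2}$. All but $ne^{-d}$ vertices have
$\omega_y\le2\log d$, so $p=3000$ gives (c).
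\end{proof}

Applying (b) to $\phi\phi^\top\bu$ shows that $\|\phi-\bar\phi\|\le C\rho^{20}$. We also fix, as
a function of $\A_0$, a symmetric matrix $\bL=\bL(z)$ with the same diagonal as $\R(z)$,
with absolute row sums $\lesssim1$, and with $\|\R-\bL\|\le2\rho^{20}$.

\head{The diagonal of the resolvent.}
For real $E$ in $\mathcal I=[\lambda-d^{9/10},\lambda+d^{9/10}]$ let $\gamma_y=-ER_{yy}(E)$, so
that $|\gamma_y|\le C$. The next lemma says that sums of these numbers behave as if they
had a smooth density, down to scales below $\rho$. \citet{ADK} obtained polynomial
anticoncentration for such sums, at larger $d$, by recursive resampling. We need both an
upper and a lower bound, each sharp up to a factor $\rho^{o(1)}$, and we use Bernoulli
decompositions in the spirit of \citet{AGKW}.

\begin{lemma}\label{lem:smooth}
W.h.p.\ the following hold for all $E\in\mathcal I$. In (b) and (c) the graph is fixed,
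$y_1,y_2,\dots$ are independent uniform vertices, and $S_N=\sum_{i\le N}\gamma_{y_i}$.
\begin{itemize}
\item[(a)] For each block $a$ and $|t|\le\rho^{-1-2\eps}$,
$\ \bigl|n_a^{-1}\sum_{\tau_y=a}e^{it\gamma_y}\bigr|\le e^{-cd}+d^{49}/|t|$.
\item[(b)] $\Pr[|S_N-s|\le r]\le Cd^{100}r$ for all $N\ge d^{3/2}$, $s\in\mathbb R$ and $r\ge\eta$.
\item[(c)] For some $N=(1+o(1))D$,
\[\Pr\Bigl[|S_N-E^2|\le d^{103}\eta_1,\ \sum_{i\le N}\bar\phi_{y_i}\ge n^{-1/2}\Bigr]\ge\eta_1/\Lambda.\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $H$ be the largest integer with $d^H\le\rho^{-1-4\eps}$, so that $H$ is of order $d^2$.
Consider the Galton--Watson tree in which a vertex of type $a$ has
$\mathrm{Poisson}(d\B_{aa'}n_{a'}/n)$ children of type $a'$, listed in random order. Put
$f(s)=(1-s/E^2)^{-1}$ and $C_1=3/\delta$. Give the value $0$ to vertices deeper than $H$.
For any other vertex $v$, let $s_v$ be the sum of the values of its children. Give $v$ the
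value $f(s_v)$ if its degree is below $(1-\delta)D$ and $s_v\le(1-1/C_1)E^2$, and the value
$0$ otherwise. All values lie in $\{0\}\cup[1,C_1]$. If $v$ has at most $2d$ children, then
its value is $f(s_v)=1+O(1/d)$, and $f'(s_v)\in[E^{-2},2E^{-2}]$. Let $\gamma$ be the value
of the root.

\emph{Step 1: a fair coin at every scale.} Let $v_0$ be a vertex of given type at depth at
most $8$, and let $d^{-H}\le r\le1$. We claim that there is a random pair $(s,s')$ with
\begin{equation}\label{eq:coin}
cd^{-5/3}r\le s'-s\le r,\qquad
\mathrm{Law}(\text{value of }v_0)\ge\tfrac12d^{-3}\bigl(\mathrm{Law}(s)+\mathrm{Law}(s')\bigr).
\end{equation}
Follow the first children $v_0,v_1,\dots$ down to depth $H$. With probability $1-o(1)$, each
has a number of children within $d^{2/3}$ of its mean; we work on this event. Put
$g_j=\prod_{i\le j}f'(s_{v_i})$, and let $j$ be the first index with $2C_1g_j\le r$. Then
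$j\le2H/3$ and $g_j\ge cd^{-2}r$. Append
$k=\min(\lfloor d^{1/3}\rfloor,\lfloor r/(2C_1g_j)\rfloor)$ new children, with independent
subtrees, to $v_j$. With probability $1-o(1)$ they all have non-zero values.

Then $s_{v_j}$ increases by an amount in $[k,C_1k]$. The increments decay geometrically on
the way up, and $(\log f')'=O(d^{-2})$. So the value of $v_0$ moves from $s$ to $s'$ with
$kg_j\le s'-s\le2C_1kg_j$, which gives the first part of Eq.~\eqref{eq:coin}. For some
fixed $(j,k)$, all of this happens with probability at least $1/(2Hd^{1/3})$, and we
condition on that event. For fixed $(j,k)$ the enlarged tree determines the original tree
and the appended subtrees. The Poisson probabilities of the old and new numbers of
children of $v_j$ have ratio at most $(1+Cd^{-1/3})^k\le C$. This gives the second part.

\emph{Step 2: Fourier decay on the tree.} Except with probability $e^{-cd}$, every vertex
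at depth less than $8$ has between $cd$ and $2d$ children. Condition on this part of the
tree. Then $\gamma$ is a smooth function of the independent values at depth $8$, whose
number lies between $(cd)^8$ and $(2d)^8$. Its first partial derivatives lie in
$[E^{-16},2^8E^{-16}]$, and its second partial derivatives are at most $1$.

Let $d^{49}\le|t|\le d^H$, and apply Eq.~\eqref{eq:coin} with $r=2^{-8}E^{16}/|t|$. Each
value at depth $8$ is then, with probability $d^{-3}$, chosen by a fair coin from a pair
$(s,s')$. Except with probability $e^{-cd}$ there are at least $cd^5$ coins. Condition on
everything but the coins. Linearizing $t\gamma$ in the coins causes an error of at most
$C|t|d^{16}r^2\le d^{49}/|t|$. In the linear part, each coin changes $t\gamma$ by an amount
of modulus between $cd^{-5/3}$ and $1$. The resulting product of cosines is at most
$\exp(-cd^{5-10/3})$. Hence
\begin{equation}\label{eq:fourier}
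|\E e^{it\gamma}|\le e^{-cd}+d^{49}/|t|\qquad\text{for }|t|\le d^H.
\end{equation}

\emph{Step 3: from the tree to the graph.} Call $y$ \emph{nice} if its ball of radius $H+1$
in $G$ induces a tree with at most $\rho^{-1-5\eps}$ vertices. Let $\tilde\gamma_y$ be the
value of the root of this tree, and put $\tilde\gamma_y=0$ if $y$ is not nice. Sample
$k=\lceil\rho^{-3\eps}\rceil$ independent uniform vertices from a block. Explore their balls
one after another, abandoning a ball once it exceeds the size limit. Given the earlier
explorations, each one can be coupled with the Galton--Watson tree, with failure
probability
\[\lesssim\rho^{\eps}+k\rho^{-2-10\eps}/n\lesssim\rho^\eps.\]
The first term is Markov's bound for the size. The second covers collisions and the
Poisson approximation.

Let $\Psi$ be a function with $|\Psi|\le1$. Azuma's inequality compares the sample mean of
$\Psi(\tilde\gamma_y)$ with $\E\Psi(\gamma)$. Hoeffding's inequality, given $G$, compares it
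with the block average. So the block average is within $\rho^{\eps/2}$ of $\E\Psi(\gamma)$,
except with probability $\exp(-\rho^{-\eps})$. This allows a union bound over $\rho^{-C}$
choices of $\Psi$ and $E$.

Next we compare $\tilde\gamma_y$ with $\gamma_y$. Let $y$ be nice, not a hub, and at
$G_1$-distance more than $H$ from all irregular vertices. By Eq.~\eqref{eq:tails} and
$D^H\le\rho^{-3}$, w.h.p.\ this excludes at most $n\rho^{\eps/2}$ vertices. Let $T$ be the
ball of radius $H$ about $y$ in $G_0$. Every subtree of $T$ is the union of a part of $\F$
and a forest of maximal degree at most $d^{7/4}$, so it has norm at most $(1-1/C_1)|E|$.
By the Schur complement formula, the cutoff on $s_v$ is therefore never active in $T$. The
vector $v=(\A_T-E)^{-1}\delta_y$ then satisfies $-Ev_y=\tilde\gamma_y$ and
$|v_w|\le(C/d)^{\mathrm{dist}(y,w)+1}$.

Write $(\A_0-E)v=\delta_y+g$. The vector $g$ is supported at distance $H+1$ from $y$, and
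$\|g\|^2\le\rho^{-1-5\eps}(C/d)^{2H}\lesssim\rho^{1+3\eps}$. From
$\R\delta_y=v-\phi\phi^\top v-\R g$ and $v^\top g=0$ we get
\[R_{yy}=v_y-(\phi^\top v)(\phi_y-\phi^\top g)+g^\top\R g.\]
The number $|\phi^\top v|$ is at most the $y$-th entry of $\sum_{j\le H}(C/d)^{j+1}\A_0^j|\phi|$.
This vector does not depend on $E$ and has norm at most $C^H\lesssim1$. So
$|\gamma_y-\tilde\gamma_y|\lesssim\rho^{1+3\eps}$ for all $E$, outside a set of at most
$2n\rho^{\eps/2}$ vertices.

Thus, for $\Psi$ with Lipschitz constant at most $\rho^{-1-2\eps}$, the block average of
$\Psi(\gamma_y)$ is $\E\Psi(\gamma)+O(\rho^{\eps/2})$. Since $|\partial_E\gamma_y|\le1$, it
suffices to take $E$, and $t$ in (a), on grids of mesh $\rho^3$. Part (a) now follows from
Eq.~\eqref{eq:fourier}.

\emph{Step 4: proof of (b).} Let $U$ be independent with density $(1-\cos s)/(\pi s^2)$,
whose characteristic function is supported in $[-1,1]$. By (a), for $N\ge d^{3/2}$,
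\[\int_{|t|\le1/\eta}(1+|t|)\,|\E e^{itS_N}|\,\mathrm dt\le d^{100}.\]
So the density of $S_N+rU$ and its derivative are bounded by $d^{100}$, which gives (b).

\emph{Step 5: proof of (c).} Take $r=\eta_1$ and $N_0=\lceil d^{3/2}\rceil+1$. The density of
$S_{N_0}+rU$ is at least $d^{-2}$ at some $s_0=O(d^{3/2})$. Hence it is at least $d^{-2}/2$
at every $s$ with $|s-s_0|\le d^{-103}$. By (b), the event $|S_{N_0}-s|>d^{103}r$
contributes $O(d^{-3})$ to the density at $s$. Therefore, for these $s$,
\begin{equation}\label{eq:last}
\Pr\bigl[|S_{N_0}-s|\le d^{103}\eta_1,\ |\phi_{y_i}|\le d^{1/8}n^{-1/2}\text{ for }i\le N_0\bigr]
\ge cd^{-2}\eta_1.
\end{equation}
Here the condition on $\phi$ costs at most $CN_0d^{-300}d^{203}\eta_1$, by (b) and
Lemma~\ref{lem:pruned}(c).

It remains to steer the other terms to within $d^{-103}$ of $E^2-s_0$. Let $r_0=1$. Given
$r_{j-1}$, apply Eq.~\eqref{eq:coin} at the root with $r=r_{j-1}/2$. By the pigeonhole
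principle there are numbers $s_j$ and $s_j+r_j$, with
$cd^{-5/3}r_{j-1}\le r_j\le r_{j-1}/2$, such that $\gamma$ is within $d^{-110}$ of each with
probability at least $cd^{-223}$. By Step 3 and Lemma~\ref{lem:pruned}(c), for each of the
two numbers at least $nd^{-225}$ vertices have $\gamma_y$ within $2d^{-110}$ of it and
$|\phi_y|\le d^{1/8}n^{-1/2}$. Stop at the first $j_*$ with $r_{j_*}\le d^{-105}$, so that
$j_*=O(\log d)$.

Let $Q=\lceil d^{7/4}\rceil$ and $\bar s=Q\sum_{1\le j\le j_*}s_j$. As $Qr_j\ge r_{j-1}$, the
numbers $\bar s+\sum_jk_jr_j$ with integers $0\le k_j\le Q$ are $d^{-105}$-dense in
$[\bar s,\bar s+Qr_1]$, and $Qr_1\to\infty$. So $Qj_*$ draws, all with
$|\phi_y|\le d^{1/8}n^{-1/2}$, hit any given point of this interval to within $d^{-104}$ with
probability at least $d^{-225Qj_*}\ge e^{-d^2}$.

Finally, at least $cn$ vertices have $\bar\phi_y\ge cn^{-1/2}$ and $|\gamma_y-1|\le d^{-1/2}$.
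Require the first draws to be of this kind until their sum exceeds $E^2-s_0-\bar s-Qr_1$.
This takes $(1+o(1))D$ draws and has probability at least $e^{-Cd^2}$. Then use $Qj_*$
draws to steer, and $N_0$ draws as in Eq.~\eqref{eq:last}. The sum of the
$\sqrt n\,\bar\phi_{y_i}$ is at least $cD-Cd^{15/8}\log d\ge1$. Fixing the most likely
total number of draws gives (c).
\end{proof}

\head{Moments of sums over hubs.}
Let $\cG$ be the event that the conclusions of both lemmas hold. It is determined by
$\A_0$, and from now on expectations over the graph include its indicator. Let $G^Z$ be
$G$ with the edges at $Z$ deleted. The proofs of both lemmas apply equally to $G^{\{x\}}$.
Throughout, $z-\lambda_0$ is deterministic, $|z-\lambda_0|\le1$ and $\im z\ge\eta$.

If $Z$ is clean, then $G^Z$ has the same matrix $\A_0$ as $G$, and its set of hubs and
irregular vertices is $\V\setminus Z$. Given $G^Z$, a vertex of $Z$ has a prescribed set of
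$k$ neighbours with probability at most $(d/n)^k$. By Eq.~\eqref{eq:tails} we get the
following rule.
\begin{quote}
To bound the expectation of a non-negative quantity on the event that $Z$ is clean,
condition on $G^Z$ and treat the neighbours of $Z$ as independent uniform vertices. Each
vertex of $Z$ contributes a factor $\lesssim\rho_1$, and an edge inside $Z$ contributes $d/n$.
\end{quote}
We have $\im\Delta_x\ge\im z$, $|\Delta_x|\le Cd$ and $|\Delta_x'|\le C$. Hence, for uniform
neighbours and even conditionally on two of them, Lemma~\ref{lem:smooth}(b) gives
\begin{equation}\label{eq:wegner}
\Pr[|\Delta_x-\xi|\le r]\lesssim r\quad(\xi\in\mathbb C,\ r\ge\im z),\qquad
\E|\Delta_x|^{-1}\lesssim1.
\end{equation}

Let $\X$ be the $\V\times[n]$ matrix with entries $a_{xy}1\{y\notin\V\}$, and put
\[\M=z+\X\bL\X^\top-\A_{\V\V}=\operatorname{diag}(\Delta_x)+\T.\]
A \emph{link} from $x\in\V$ to $x'\in\V$ is either an edge $xx'$, with value $-1$, or an
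ordered pair of distinct edges $xy$, $x'y'$ with $y,y'\notin\V$, with value $L_{yy'}$. We
allow $x'=x$. Then $T_{x'x}$ is the sum of the values of these links. The \emph{weight} of
a link is the modulus of its value. Let $\ell_{x'x}$ be the total weight of the links from
$x$ to $x'$, and put
\[\ell_x=\sum_{x'}\ell_{x'x},\qquad t_{x'x}=\ell_{x'x}/|\Delta_x|.\]
Vertices outside $\V$ have degree below $D$, so $\ell_x\lesssim\deg x$. Also
$|b_x|\lesssim n^{-1/2}\deg x$.

By Eq.~\eqref{eq:tails} and a union bound over connected sets of at most three hubs,
\begin{equation}\label{eq:deg}
\E\sum_{x\in\mathcal U}(\deg x)^2\ \lesssim\ n\rho_1,\quad n\rho_1^2,\quad n\rho_1^3,\quad n\rho^{10}
\end{equation}
when $\mathcal U$ is, respectively, $\V$, $\V\setminus\cC$, the set of vertices of $\V$ in no
clean set, and the set of vertices of degree above $10D$. For fixed $y'$ and uniform $y$
we have $\E|L_{yy'}|\lesssim1/n$. So the rule above, with Eqs.~\eqref{eq:wegner}
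and~\eqref{eq:deg}, gives
\begin{gather}
\E\sum_{x\in\cC}|\Delta_x|^{-1}\lesssim n\rho_1,\qquad
\E\,\#\{x\in\cC:|\Delta_x|\le r\}\lesssim n\rho_1r\quad(r\ge\im z),\label{eq:m1}\\
\E\sum_{x\in\cC}t_{xx}\lesssim\rho_1\le n\rho_1^3,\qquad
\E\sum_{x\in\cC}\sum_{x'}t_{x'x}\lesssim n\rho_1^2,\qquad
\E\sum t_{x'x}t_{x'x''}\lesssim n\rho_1^3.\label{eq:m2}
\end{gather}
The last sum runs over distinct $x,x''\in\cC$ and $x'\in\V$, and uses $Z=\{x,x''\}$. All
these bounds hold for $G^Z$ as well. Expanding the square, we see that for $\vartheta\ge1$
and any random set $\cS\subset\{x\in\cC:\ell_x\le\vartheta|\Delta_x|\}$,
\begin{equation}\label{eq:square}
\E\sum_{x'\in\V}\Bigl(\sum_{x\in\cS}t_{x'x}\Bigr)^2\lesssim\vartheta n\rho_1^2.
\end{equation}

\head{Proof of Eq.~\eqref{eq:one}.}
Let $w\in\mathbb C^\V$ be supported on vertices of degree at most $10D$, with
$\|w\|_\infty\le\rho^{-2}n^{-1/2}$. Let $\psi$ equal $w$ on $\V$ and $\bar\phi-\bL\X^\top w$
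elsewhere. Up to errors of norm at most $\rho^{17}$,
\[(\A-z)\psi=(\lambda_0-z+b^\top w)\phi+(b-\M w),\qquad\phi^\top\psi=1.\]
Multiplying by $\phi^\top(\A-z)^{-1}$ gives
\[\bigl|(\lambda_0+\sigma-z)m-1\bigr|\le\eta^{-1}\bigl(\|b-\M w\|+|b^\top w-\sigma|+\rho^{16}\bigr).\]
Put $h=\rho^{1/100}$. It is enough to find such a $w$ with
\begin{equation}\label{eq:goal}
\E\|b-\M w\|^2\lesssim\rho_1^2h^{1/2},\qquad\E|b^\top w-\sigma|\lesssim\rho_1h^{1/4}.
\end{equation}
Pairs of nearby hubs have density about $\rho_1^2$, which is just too large to ignore. We
therefore invert $\M$ on strongly linked pairs and treat weak links to second order.

\emph{Step 1: a hub has at most one strong link.} Let $q_x$ be the sum, over ordered pairs
of distinct links from $x$, of the product of their weights. We claim that
$\E\sum(\ell_{xx}+q_x)\lesssim n\rho_1^3$, where the sum is over vertices lying in a clean set.

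Suppose first that $x$ lies in a clean adjacent pair. Then $\ell_{xx}+q_x$ is $\lesssim$ the
total weight of the links from $x$ other than the edge. By the rule, such $x$ contribute
$\lesssim n\rho_1^2(\rho_1+1/n)$.

Now let $x\in\cC$. Links from $x$ to itself contribute $\lesssim\ell_{xx}$, which
Eq.~\eqref{eq:m2} controls. Let $\mathcal B$ be the set of edges of $G^{\{x\}}$ with exactly
one endpoint in $\V$, and let $y(e)$ be the other endpoint of $e\in\mathcal B$. Two links
may leave $x$ through the same neighbour or through different ones. So the rest of
$q_x1\{x\in\cC\}$ has conditional expectation
\[\lesssim\frac{\rho_1}n\Bigl(\frac{|\mathcal B|}n+\sum_{e\ne e'\in\mathcal B}L'_{y(e)y(e')}\Bigr),
\qquad\bL'=|\bL|^2+n^{-1}\bm1\bm1^\top,\]
where $|\bL|$ is the entrywise modulus. The matrix $\bL'$ is a function of $\A_0$ with row
sums $\lesssim1$. So Eq.~\eqref{eq:m2} holds with $\bL'$ in place of $\bL$ in the link
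weights. Using Eq.~\eqref{eq:deg} for $\V\setminus\cC$, we find that the expression in
parentheses has expectation $\lesssim n\rho_1^2$. This proves the claim.

Let $J$ consist of the $x\in\V$ that lie in no clean set or have $\ell_{xx}+q_x>h^{30}$. Then
$\E\sum_{x\in J}(\deg x)^2\lesssim n\rho_1^3h^{-30}$. Call a link \emph{strong} if its weight
is at least $h^3/2$. If $x\notin J$ and $\ell_x>h^3$, then $x$ has a strong link to another
vertex, because $q_x\ge\ell_x(\ell_x-\text{largest weight})$. If $x\notin J$ has a strong
link, then its other links have total weight at most $2h^{27}$. The expected number of
strong links from $J$ is $\lesssim n\rho_1^3h^{-33}\le n\rho_1^2h$.

\emph{Step 2: pairs.} Call two vertices of $\V\setminus J$ a \emph{dimer} if they are joined
by a strong link. Dimers are disjoint clean sets. If the link has value $\mu$, put
\[\M_{\{x,x'\}}=\begin{pmatrix}\Delta_x&\mu\\ \mu&\Delta_{x'}\end{pmatrix},\]
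and call the dimer \emph{singular} if the determinant has modulus below $h^8$. By the
rule, the expected number of dimers is $\lesssim n\rho_1^2h^{-3}$. A singular dimer has
$|\Delta_{x'}|\le h^4$ or $|\Delta_x-\mu^2/\Delta_{x'}|\le h^4$. Conditioning on the link and
using Eq.~\eqref{eq:wegner}, we see that the expected number of singular dimers is
$\lesssim n\rho_1^2h$.

Let $w^{(0)}$ equal $\M_Z^{-1}b_Z$ on each non-singular dimer $Z$, and $0$ elsewhere. Then
$\|w^{(0)}\|_\infty\lesssim h^{-8}n^{-1/2}$. The vector $\M w^{(0)}$ is the restriction of $b$
to these dimers, plus an error $e^{(0)}$ from their other links. On the rows of degree at
most $10D$,
\[\E\|e^{(0)}\|^2\le\E\|e^{(0)}\|_\infty\|e^{(0)}\|_1
\lesssim n^{-1}h^{-16}\cdot h^{27}\cdot n\rho_1^2h^{-3}\le\rho_1^2h.\]

\emph{Step 3: single hubs.} Let $\cS$ be the set of $x\in\cC$ that lie in no dimer and have
$\ell_x\le h^3$ and $\ell_x\le h^{-1/2}|\Delta_x|$. Let $\mathcal D$ be the set of vertices of
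$\V$ that lie neither in $\cS$ nor in a non-singular dimer. By Steps 1 and 2 and
Eq.~\eqref{eq:m2}, $\E\|b1_{\mathcal D}\|^2\lesssim\rho_1^2h^{1/2}$.

Let $w^{(1)}_x=b_x/\Delta_x$ on $\cS$, and $0$ elsewhere, and let $e=\T w^{(1)}$. By
Eq.~\eqref{eq:square}, $\E\|e\|^2\lesssim\rho_1^2h^{-1/2}$. We correct this error on the set
\[\cS'=\{x\in\cC:|\Delta_x|\ge h,\ \ell_x\le2h^3\}\]
by putting $w^{(2)}_x=-e_x/\Delta_x$ on $\cS'$, and $0$ elsewhere. On the rows of degree at
most $10D$, the Schur test gives $\|\T w^{(2)}\|^2\lesssim h^3\|w^{(2)}\|^2\le h\|e\|^2$.

To bound $e$ outside $\cS'$, let $\mathcal U$ be the set of vertices of $\V$ that lie outside
$\cC$, or have $|\Delta|<h$, or have $\ell>h^3$. By Eqs.~\eqref{eq:deg}--\eqref{eq:m2}, its
degrees have expected sum $\lesssim n\rho_1h$. Let $x\in\cS$ and $x'\in\V\setminus\cS'$ with
$x'\ne x$. As $\ell_{xx'}\le h^3$, the vertex $x'$ belongs to the set $\mathcal U$ of the
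graph $G^{\{x\}}$. By the rule, the sum of $t_{x'x}$ over such pairs has expectation
$\lesssim n\rho_1^2h$. Expanding the square as in Eq.~\eqref{eq:square},
\[\E\|e1_{\V\setminus\cS'}\|^2\lesssim h^{-1/2}(\rho_1^2h+\rho_1^3)\lesssim\rho_1^2h^{1/2}.\]

\emph{Step 4: conclusion.} Take $w=w^{(0)}+w^{(1)}+w^{(2)}$. Then
$\|w\|_\infty\lesssim\eta^{-1}n^{-1/2}$ and
\[b-\M w=b1_{\mathcal D}-e^{(0)}-e1_{\V\setminus\cS'}-\T w^{(2)}.\]
By Eq.~\eqref{eq:deg}, the rows of degree above $10D$ contribute $\lesssim\rho^{10}\eta^{-2}$ to
$\E\|b-\M w\|^2$. This proves the first bound in Eq.~\eqref{eq:goal}.

For the second, we have $\E|b^\top w^{(0)}|\lesssim\rho_1^2h^{-11}$ and, by Cauchy--Schwarz,
$\E|b^\top w^{(2)}|\lesssim\rho_1^{3/2}h^{-2}$. Also
$\sigma-b^\top w^{(1)}=\sum_{x\in\cC\setminus\cS}b_x^2/\Delta_x$. Each $x$ in this sum has
$\ell_x\ge h^3/2$ or $\ell_x>h^{-1/2}\eta$, so $\ell_x\ge h^{-1/2}\eta$ in both cases. By
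Eq.~\eqref{eq:m2}, the sum has expected modulus
$\lesssim\rho_1^2h^{1/2}/\eta\le\rho_1h^{1/4}$. This proves Eq.~\eqref{eq:one}.

\head{Proof of Eq.~\eqref{eq:two}.}
Write $\sigma(z)-\sigma(z_1)=\sum_xY_x$, where
$Y_x=1\{x\in\cC\}\,b_x^2\bigl(\Delta_x(z)^{-1}-\Delta_x(z_1)^{-1}\bigr)$. By Eq.~\eqref{eq:m1},
$\sum_x\E|Y_x|^2\lesssim\rho_1/(n\eta)$.

For the cross terms we need cancellation. Let $y_1,\dots,y_k$, with $D/2\le k\le10D$, be
i.i.d.\ from a mixture of the uniform laws on the blocks. Let
$\Delta(\xi)=\xi+\sum_iR_{y_iy_i}(\xi)$. For $t>0$, the function $\E\exp(itR_{y_1y_1}(\xi))$ is
analytic and bounded by $1$ in the upper half-plane. If $t\le\rho^{-1-2\eps}$,
Lemma~\ref{lem:smooth}(a) bounds it on $\mathcal I$ by $\min(1,e^{-cd}+d^{51}/t)$. The
interval $\mathcal I$ has harmonic measure at least $1/2$ from each point $\xi$ of the
segment $[z,z_1]$. By the two-constants theorem, the square root of that bound holds at
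$\xi$. Now
\[\frac{\mathrm d}{\mathrm d\xi}\frac1{\Delta(\xi)}=\int_0^\infty t\,\Delta'(\xi)\,e^{it\Delta(\xi)}\,\mathrm dt,\]
and each term of $\Delta'$ involves at most one $y_i$. Conditionally on $y_1,y_2$, the
expectation of this derivative therefore has modulus at most
\[C\int_0^{\rho^{-1-2\eps}}t\,\min(1,e^{-cd}+d^{51}/t)^{(k-3)/2}\,\mathrm dt
+C\int_{\rho^{-1-2\eps}}^\infty te^{-t\eta}\,\mathrm dt\le d^C.\]
Expanding the square and using $|z-z_1|\le2\eta_1$, we obtain
\begin{equation}\label{eq:cancel}
\Bigl|\E\Bigl(\sum_i\bar\phi_{y_i}\Bigr)^2\bigl(\Delta(z)^{-1}-\Delta(z_1)^{-1}\bigr)\Bigr|\lesssim\eta_1/n.
\end{equation}

Let $Z=\{x,x'\}$. Condition on $G^Z$ and on $a_{xx'}=0$, since otherwise $Y_x=0$. The two
neighbourhoods are independent, and that of $x$ equals $S$ with probability proportional
to $\prod_{y\in S}p_{xy}/(1-p_{xy})$. So the conditional expectation of $Y_x\overline{Y_{x'}}$
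is a sum over the two degrees, with coefficients of total size $\lesssim\rho_1^2$, of
expectations over i.i.d.\ neighbours as above. Each carries the indicator that the
sampled lists have no repetition, avoid $Z$, and make $x,x'\in\cC$.

This indicator equals $1$ if there is no repetition and the lists avoid the set
$\mathcal N$, consisting of $Z$ and the vertices of $G^Z$ that are irregular or have degree
at least $(1-\delta)D-2$. By Eq.~\eqref{eq:tails}, $\E|\mathcal N|\lesssim n\rho_1$. The sampling
laws are at most $C$ times the uniform law, and Eq.~\eqref{eq:wegner} holds for them by
the same proof. So dropping the indicator changes $\E Y_x\overline{Y_{x'}}$ by
$\lesssim\rho_1^3/n^2$. The expectation then factorizes, and Eq.~\eqref{eq:cancel} applies to
each factor. Altogether
\[\E|\sigma(z)-\sigma(z_1)|^2\lesssim\frac{\rho_1}{n\eta}+\rho_1^3+\rho_1^2\eta_1^2
\lesssim\rho^{2+\beta/5-2\delta},\]
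which gives Eq.~\eqref{eq:two}.

\head{Proof of Eq.~\eqref{eq:three}.}
Let $\Xi=\lambda_0+\sigma(z_1)$. Define $\lambda_*$ and $-\Gamma$ as medians of the real and
imaginary parts of $\Xi$, conditionally on $\cG$.

Consider two graphs in $\cG$ that differ in $k$ edges, and put $r=k/n+\rho^{19}$. Changing
one edge of any graph affects at most $d^C$ entries of $\A_0$, and at most $d^C$ members of
$\cC$ or their neighbourhoods. From
$\lambda_0'-\lambda_0=\phi'^\top(\A_0'-\A_0)\phi/\phi'^\top\phi$ and $\|\phi-\bar\phi\|\le C\rho^{20}$
we get $|\lambda_0'-\lambda_0|\lesssim r$. Apply the resolvent identity and
Lemma~\ref{lem:pruned}(b) on the circle of Eq.~\eqref{eq:contour}. There the two resolvents
differ by a matrix whose entries have total modulus $\lesssim k$, plus a matrix of norm at
most $\rho^{19}$. Hence
\[\sum_y|R'_{yy}(z_1')-R_{yy}(z_1)|+\sqrt n\,\|\bar\phi'-\bar\phi\|_1\lesssim nr,\]
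where primes refer to the second graph. Each $y\notin\V$ has fewer than $D$ neighbours, and
$|\Delta_x(z_1)|\ge\eta_1$. It follows that $|\Xi'-\Xi|\lesssim r\eta_1^{-2}$.

By the Efron--Stein inequality, the edge distance from $G$ to a given set of graphs has
variance at most $nd$. By Chebyshev's inequality, two sets of probability at least
$\rho^{\beta/10}$ therefore contain graphs at distance $k\le2\sqrt{nd}\,\rho^{-\beta/20}$. For
such $k$ we have $r\eta_1^{-2}\lesssim\rho^{1+\beta/4}$. Comparing each tail with the set on
the other side of the median, we conclude that
\begin{equation}\label{eq:conc}
\Pr\bigl[\cG,\ |\Xi-(\lambda_*-i\Gamma)|>\rho^{1+\beta/5}\bigr]\le4\rho^{\beta/10}.
\end{equation}
The rule gives $\E|\sigma(z_1)|^2\lesssim\rho_1^2$. The upper bounds in Eq.~\eqref{eq:three} follow.

For the lower bound on $\Gamma$, note that
$-\im\sigma(z_1)\ge\sum_{x\in\cC}b_x^2\eta_1/|\Delta_x(z_1)|^2$. Fix $x$ and define $\mathcal N$ as
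above with $Z=\{x\}$. W.h.p.\ $G^{\{x\}}$ lies in $\cG$ and $|\mathcal N|\le n\rho^{1/2}$. Apply
Lemma~\ref{lem:smooth}(c) to this graph with $E=\lambda_0$. By Lemma~\ref{lem:smooth}(b), lists
that have a repetition or meet $\mathcal N$ account for $\lesssim\rho^{1/2}\eta_1$ of the
probability there, and we discard them. Each $N$-set is the neighbourhood of $x$ with
probability at least $e^{-2d}(cd/n)^N$, and $(cd)^N/N!\ge\rho^{1+o(1)}$.

So with probability at least $\rho^{1+o(1)}\eta_1$, the event $\cG$ holds and $x\in\cC$, with
$b_x^2\ge1/n$ and $|\Delta_x(z_1)|\lesssim\eta_1$. Thus $\E[-\im\sigma(z_1)]\ge\rho^{1+o(1)}$. By
the Paley--Zygmund inequality, $-\im\sigma(z_1)\ge\rho^{1+o(1)}$ on a subset of $\cG$ of
probability at least $\rho^{3\delta}$. This exceeds the probability in Eq.~\eqref{eq:conc}, so
$\Gamma\ge\rho^{1+o(1)}$. In Eq.~\eqref{eq:three} and in the next paragraph, $\lesssim$ is
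understood to absorb this factor $\rho^{o(1)}$ as well.

\head{Proof of Theorem~\ref{thm:main}.}
Apply Eqs.~\eqref{eq:one} and~\eqref{eq:two} for $t$ in a grid of mesh $\rho^{1+10\eps}$, which
has $O(\rho^{-11\eps})$ points. Use Markov's inequality, Eq.~\eqref{eq:three}, and the bounds
$|m|\le\eta^{-1}$ and $|m'|\le\eta^{-2}$. Since $\beta=1000\eps$, we find that w.h.p.
\[\bigl|(\lambda_*-i\Gamma-z)m(z)-1\bigr|\le\rho^{6\eps}\qquad
\text{for all }z=E+i\eta,\ |E-\lambda_0|\le2\rho^{1-\eps}.\]
Let $\nu_\phi$ be the spectral measure of $\phi$ for $\A$, and let $\mu$ be the Cauchy law with
centre $\lambda_*$ and scale $\Gamma$. For these $E$,
\begin{equation}\label{eq:atom}
\nu_\phi([E-\eta,E+\eta])\le2\eta|m(E+i\eta)|\le4\eta/\Gamma\lesssim\rho^\eps.
\end{equation}
Let $I$ be a subinterval of $\mathcal W=[\lambda_0-\rho^{1-\eps},\lambda_0+\rho^{1-\eps}]$. Then
$\nu_\phi(I)$ differs from $\pi^{-1}\int_I\im m(E+i\eta)\,\mathrm dE$ by at most
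\[C\int\frac{\eta\,\nu_\phi(\mathrm ds)}{\eta+\mathrm{dist}(s,\partial I)}\lesssim\rho^\eps,\]
and the same holds for $\mu$. Hence $|\nu_\phi(I)-\mu(I)|\lesssim\rho^\eps$.

To pass from $\phi$ to $\bu$, let $v$ be the restriction of $\bL(\lambda_0)\bu$ to the
complement of $\V$. Then
\[\bu-(\phi^\top\bu)\phi=(\A-\lambda_0)v-\X v+\bu1_\V+O(\rho^{19}).\]
As $\|v\|_\infty\lesssim n^{-1/2}$, Eq.~\eqref{eq:deg} gives
$\E(\|\X v\|^2+\|\bu1_\V\|^2)\lesssim\rho_1$. So w.h.p.\ the projection of the left side onto the
eigenvectors with eigenvalues in $\mathcal W$ has norm at most $\rho^{1/3}$. Therefore
\[|\nu(I)-(\phi^\top\bu)^2\mu(I)|\le\rho^{\eps-o(1)}\qquad\text{for all intervals }I\subset\mathcal W.\]
Take $\kappa=\eps/4$. By Eq.~\eqref{eq:three}, the intervals in Eq.~\eqref{eq:cauchy} lie in
$\mathcal W$, and they have $\mu$-mass at least $c\rho^{3\kappa}$. This proves
Eq.~\eqref{eq:cauchy}.

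Repeating the proof with a smaller $\delta$ gives the same Cauchy limit, so it changes
$\Gamma$ only by a factor $1+o(1)$. Hence $\Gamma=\rho^{1+o(1)}$.

Lastly, let $g=(\A_0-\lambda)\bu$. We have $\|(\A-\A_0)\bu\|=o_{\Pr}(1)$ by Eq.~\eqref{eq:deg}. A
second moment computation for $\A-\bP$ then gives $\|g\|^2=O_{\Pr}(d)$ and
$\bu^\top g=O_{\Pr}(1)$. Since $\|\phi-\bu\|\le C\|g\|/d$, we get
$\lambda_0-\lambda=\phi^\top g/\phi^\top\bu=O_{\Pr}(1)$. Thus $\lambda_*=\lambda+O(1)$.\qed

\head{Proof of Theorem~\ref{thm:sign}.}
Choose $\beta$ so small that also $n\le\rho^{-4+10\eps}$. Tame matrices then have absolute
row sums $\lesssim1$, so $\bar\phi=\phi$ and we may take $\bL=\R$. W.h.p.\ no degree exceeds
$10D$. Fix $z=\lambda_0+i\rho$, and now let
\[\cS=\{x\in\cC:|\Delta_x|\ge\rho^{1-2\eps},\ \ell_x\le|\Delta_x|/2\},\qquad J=\V\setminus\cS.\]
By Eqs.~\eqref{eq:deg}--\eqref{eq:m2}, w.h.p.\ $|J|+1\le n\rho^{2-3\eps}$. For a vector $\psi$,
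write $\psi_1$ for its restriction to $\V$ and $\psi_0$ for the rest.

We claim that $\mathcal W$ contains at most $|J|+1$ eigenvalues. Otherwise some unit vector
$\psi$ in the span of their eigenvectors is orthogonal to $\phi$ and vanishes on $J$. The
vector $g=(\A-z)\psi$ has norm at most $2\rho^{1-\eps}$, and
\[\psi_0=\R(g_0-\X^\top\psi_1),\qquad\M\psi_1=\X\R g_0-g_1.\]
The symmetric matrix $\M_{\cS\cS}$ is diagonally dominant with margin $\rho^{1-2\eps}/2$, so
its inverse has norm at most $2\rho^{-1+2\eps}$. Hence $\|\psi\|\lesssim\rho^\eps$, a contradiction.

Now let $\psi$ be a unit eigenvector with eigenvalue $E\in\mathcal W$, and let
$\alpha=\phi^\top\psi$. Then
\[\psi_0=\alpha\phi-\R(E)\X^\top\psi_1,\qquad\M(E)\psi_1=\alpha b.\]
By the resolvent identity, $\M(E)-\M(z)$ has absolute column sums $\lesssim\rho^{1-\eps}$. Divide
row $x$ of the second equation by $\Delta_x(z)$ and sum over $x\in\cS$. With Cauchy--Schwarz
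this gives
\[\|\psi_1\|_1\le\sqrt{|J|}+\sum_{x\in\cS}\frac{|b_x|}{|\Delta_x|}
+\Bigl(\sum_{x'}\Bigl(\sum_{x\in\cS}t_{x'x}\Bigr)^2\Bigr)^{1/2}+\tfrac12\|\psi_1\|_1.\]
The two middle terms do not depend on $\psi$. They have expectation $\lesssim\sqrt n\rho_1$, by
Eqs.~\eqref{eq:m1} and~\eqref{eq:square}. So w.h.p.\ every such eigenvector satisfies
\[\|\psi-\alpha\phi\|_1\le\sqrt n\,\rho^{1-2\eps}.\]

Let $\mathcal J$ be the set of $j$ with $\hat\lambda_j\in\mathcal W$ and
$(\phi^\top\hat{\bu}_j)^2\ge\rho^{-2+4\eps}/n$. By the claim, the other eigenvectors with
eigenvalues in $\mathcal W$ carry $\nu_\phi$-mass at most $\rho^\eps$. Since
$\nu_\phi(\mathcal W)\to1$ and $\|\phi-\bu\|\to0$, we get $\sum_{j\in\mathcal J}\alpha_j^2\to1$. For
$j\in\mathcal J$,
\[\Bigl\|\frac{\hat{\bu}_j}{\phi^\top\hat{\bu}_j}-\bu\Bigr\|_1
\le n\rho^{2-4\eps}+\sqrt n\,\|\phi-\bu\|=o(\sqrt n).\]
Taking the inner product with $\bu$, whose entries are $O(n^{-1/2})$, shows that
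$\alpha_j=(1+o(1))\phi^\top\hat{\bu}_j$. As $\|\bu\|_1\ge c\sqrt n$, the $\ell^1$ statement follows.
Finally, Eq.~\eqref{eq:atom} gives $\alpha_j^2\le\rho^{\eps/2}\le n^{-\eps/8}$.\qed

\begin{thebibliography}{99}
\bibitem[Aizenman et~al.(2009)]{AGKW} M.~Aizenman, F.~Germinet, A.~Klein, and S.~Warzel.
On Bernoulli decompositions for random variables, concentration bounds, and spectral
localization. \emph{Probability Theory and Related Fields}, 143:219--238, 2009.
\bibitem[Aizenman et~al.(2015)]{ASW} M.~Aizenman, M.~Shamis, and S.~Warzel. Resonances and
partial delocalization on the complete graph. \emph{Annales Henri Poincar\'e},
16:1969--2003, 2015.
\bibitem[Alt et~al.(2024)]{ADK} J.~Alt, R.~Ducatez, and A.~Knowles. Localized phase for the
Erd\H{o}s--R\'enyi graph. \emph{Communications in Mathematical Physics}, 405, 2024.
arXiv:2305.16294.
\bibitem[Athreya et~al.(2022)]{ACT} A.~Athreya, J.~Cape, and M.~Tang. Eigenvalues of
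stochastic blockmodel graphs and random graphs with low-rank edge probability matrices.
\emph{Sankhya A}, 84:36--63, 2022.
\bibitem[Benaych-Georges et~al.(2019)]{BBK} F.~Benaych-Georges, C.~Bordenave, and
A.~Knowles. Largest eigenvalues of sparse inhomogeneous Erd\H{o}s--R\'enyi graphs.
\emph{Annals of Probability}, 47:1653--1676, 2019.
\bibitem[Benigni(2020)]{Benigni} L.~Benigni. Eigenvectors distribution and quantum unique
ergodicity for deformed Wigner ensemble. \emph{Annales de l'Institut Henri Poincar\'e,
Probabilit\'es et Statistiques}, 56:2822--2867, 2020.
\bibitem[Bordenave et~al.(2018)]{BLM} C.~Bordenave, M.~Lelarge, and L.~Massouli\'e.
Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan
graphs. \emph{Annals of Probability}, 46:1--71, 2018.
\bibitem[Breit and Wigner(1936)]{BW} G.~Breit and E.~Wigner. Capture of slow neutrons.
\emph{Physical Review}, 49:519--531, 1936.
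\bibitem[Chakrabarty et~al.(2020)]{CCH} A.~Chakrabarty, S.~Chakraborty, and R.~S. Hazra.
Eigenvalues outside the bulk of inhomogeneous Erd\H{o}s--R\'enyi random graphs.
\emph{Journal of Statistical Physics}, 181:1746--1780, 2020.
\bibitem[Dong and McKenzie(2026)]{DM} D.~Dong and T.~McKenzie. Bethe Hessian recovery
through the Kesten--Stigum regime. arXiv:2610.41802, 2026.
\bibitem[Erd\H{o}s et~al.(2013)]{EKYY} L.~Erd\H{o}s, A.~Knowles, H.-T. Yau, and J.~Yin.
Spectral statistics of Erd\H{o}s--R\'enyi graphs I: local semicircle law.
\emph{Annals of Probability}, 41:2279--2375, 2013.
\bibitem[F\"uredi and Koml\'os(1981)]{FK} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of
random symmetric matrices. \emph{Combinatorica}, 1:233--241, 1981.
\bibitem[Hiesmayr and McKenzie(2023)]{HM} E.~Hiesmayr and T.~McKenzie. The spectral edge of
constant degree Erd\H{o}s--R\'enyi graphs. arXiv:2309.11007, 2023.
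\bibitem[Holland et~al.(1983)]{HLL} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt.
Stochastic blockmodels: first steps. \emph{Social Networks}, 5:109--137, 1983.
\bibitem[Krivelevich and Sudakov(2003)]{KS} M.~Krivelevich and B.~Sudakov. The largest
eigenvalue of sparse random graphs. \emph{Combinatorics, Probability and Computing},
12:61--72, 2003.
\bibitem[Le et~al.(2017)]{LLV} C.~M. Le, E.~Levina, and R.~Vershynin. Concentration and
regularization of random graphs. \emph{Random Structures \& Algorithms}, 51:538--561, 2017.
\bibitem[Tang(2018)]{Tang} M.~Tang. The eigenvalues of stochastic blockmodel graphs.
arXiv:1803.11551, 2018.
\bibitem[Weisskopf and Wigner(1930)]{WW} V.~Weisskopf and E.~Wigner. Berechnung der
nat\"urlichen Linienbreite auf Grund der Diracschen Lichttheorie.
\emph{Zeitschrift f\"ur Physik}, 63:54--73, 1930.
\end{thebibliography}
\end{document}
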